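# The Smallest and Largest Delay Probabilities of the Erlang-A Queue in Many-Server Limiting Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the limiting delay probability of the $M/M/N+M$ queue can be moved by a non-idling, non-preemptive scheduler that knows patience times but not service times. As the offered load $\rho$ grows with the service and abandonment rates fixed, the smallest achievable delay probability passes from $0$ to $1$ at understaffing of order $\rho^{2/3}$, rather than $\sqrt\rho$, along a curve given by the Airy function. The largest is within $O(\rho^{-1/2})$ of the Erlang-C formula truncated at one.

## 1. Introduction

Large service systems are often staffed to control the fraction of customers who must wait. Suppose that customers arrive at $N$ servers as a Poisson process of rate $\lambda$, that service times are exponential with rate $\mu$, and write $\rho=\lambda/\mu$. If nobody abandons and $N>\rho$, this fraction is the Erlang-C formula

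$$
C(N,\rho)=\Big(1+\big(1-\tfrac{\rho}{N}\big)R(N,\rho)\Big)^{-1},\qquad R(N,\rho):=\frac{N!}{\rho^N}\sum_{i=0}^{N-1}\frac{\rho^i}{i!}. \tag{1}
$$

In the $M/M/N+M$ (Erlang-A) queue, each customer also has an independent exponential patience time with rate $\theta$. A customer abandons if service has not begun by their *deadline*, the arrival time plus the patience time.

Gopalakrishnan and Zhong [6] study which staffing rules $N=\rho+f(\rho)$, with $f$ sublinear and of either sign, give non-degenerate limits. Extending [10, 5], they show that the answer depends only on $z=\lim(\rho-N)/\sqrt\rho$. Their Theorem 1 states that

$$
C(N,\rho)\to\begin{cases}\infty,&z=\infty,\\ (1-\xi(z))^{-1},&z\in\mathbb R,\\ 0,&z=-\infty,\end{cases} \tag{2}
$$

with $\xi$ defined below. Their Proposition 1 states that the Erlang-A delay probability tends to $1$, to a value in $(0,1)$, or to $0$ in the same three cases. At $z=0$ the limit is $(1+\sqrt{\theta/\mu})^{-1}$.

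These limits are exact. Since patience is memoryless, they hold for every order of service that has no advance information about abandonment. We ask how far such information can move them when the model is otherwise unchanged, so that nobody is turned away and no server idles while a customer waits.

Earlier work on known deadlines concentrates on earliest-deadline-first (EDF) service. Its optimality for losses goes back to [14, 15], and EDF and latest-deadline-first (LDF) appear as opposite extremes in [13]. Many-server queues that use observed or inferred patience are studied in [12, 1] through fluid models, which do not resolve sublinear changes in staffing. Kruk, Lehoczky, Ramanan and Shreve [11] prove that a preemptive single-server EDF queue converges to a Brownian motion with two reflecting barriers. They assume that patience is bounded away from zero, and their Remark 3.9 notes that some such restriction appears necessary. Exponential patience violates this assumption.

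We find both extremes.

1. No order of service keeps the delay probability away from $1$ when $\rho-N\gg\rho^{2/3}$. This lower bound is sharp: LDF sends the delay probability to $0$ when $|\rho-N|\ll\rho^{2/3}$. We compute the optimal limit in between.
2. The largest delay probability is $\min\{1,C(N,\rho)\}+O(\rho^{-1/2})$, uniformly in $N$. At $N=\rho$, the smallest number of abandonments per unit time tends to $\theta e/(e-1)$.

The first result rests on an exact representation of the stationary LDF queue as the maximum of a random walk with a curved mean. The cube-root scale of such maxima and its connection with the Airy function are due to Daniels and Skyrme [4] and Groeneboom [7]. Parabolic drift also arises in transient queues with a finite pool of customers [2]. To our knowledge, the representation and the two limit theorems are new.

**Notation.** Let $\phi$ and $\Phi^c$ be the standard normal density and tail, and let $\xi(x)=x\Phi^c(x)/\phi(x)$. We write $W$ for a standard Brownian motion, $\mathrm{Ai}$ for the Airy function, and $\nu=N\mu$ for the total service rate. The relations $a\sim b$ and $a\ll b$ mean $a/b\to1$ and $a/b\to0$, and $a\gg b$ means $a/b\to+\infty$. Limits are taken along any sequence of systems with $\lambda\to\infty$ and $\mu,\theta$ fixed. The dependence of $N$ and $\rho$ on $\lambda$ is suppressed.

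## 2. Main Results

The system starts empty. An arrival who finds an idle server is served at once, and service is never interrupted. A *discipline* selects a waiting customer whenever a service ends and the queue is nonempty. It may use the history of the system, independent randomization, and the arrival times and deadlines of all customers, including future ones. It has no advance knowledge of service times.

The *delay probability* is the long-run fraction of arrivals who find all servers busy. The *abandonment rate* is the long-run number of abandonments per unit time. If a long-run average does not exist, our bounds apply almost surely to all its limit points.

A standard coupling, in the spirit of [14, 15], identifies the extreme disciplines.

**Lemma 1.** *Under every discipline, the delay probability lies between its values $P_{\rm LDF}$ and $P_{\rm EDF}$ under LDF and EDF, and $P_{\rm LDF}\le P_{\rm EDF}$. The mean queue length is ordered in the same way, and the abandonment rate in the opposite way.*

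Define

$$
w=\Big(\frac\theta\mu\Big)^{1/3}\rho^{2/3},\qquad 
\kappa(y)=\frac{e^{-y^3/12}}{2^{5/3}\pi}\int_{-\infty}^{\infty}\frac{e^{iyv/2}}{\mathrm{Ai}(i2^{-1/3}v)}\,dv .
$$

The function $\kappa$ is positive, continuous and nonincreasing, and $\kappa(0)\approx0.616$ (Appendix A).

**Theorem 1 (Smallest delay probability).** *In the $M/M/N+M$ queue, suppose that $(\rho-N)/w\to y\in[-\infty,\infty]$. Then*

$$
\lim_{\lambda\to\infty}P_{\rm LDF}=\begin{cases}1,&y=\infty,\\[2pt] \dfrac{y}{y+\kappa(y)}\in(0,1),&0<y<\infty,\\[6pt] 0,&y\le0.\end{cases}
$$

*If $(\rho-N)/\sqrt\rho\to z\in\mathbb R$, then*

$$
P_{\rm LDF}\sim\frac{\phi(z)}{\kappa(0)\,\Phi^c(z)}\Big(\frac\mu\theta\Big)^{1/3}\rho^{-1/6}.
$$

Let $\psi(\gamma)=\gamma/(1-e^{-\gamma})$, with $\psi(0)=1$.

**Theorem 2 (Largest delay probability).** *In the $M/M/N+M$ queue,*

$$
\sup_{N\ge1}\big|P_{\rm EDF}-\min\{1,C(N,\rho)\}\big|=O(\rho^{-1/2}).
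$$

*If $N-\rho\to c\in\mathbb R$ and $\gamma=1+c\mu/\theta$, then*

$$
1-P_{\rm EDF}\sim\frac\theta\mu\,\psi(\gamma)\sqrt{\frac{\pi}{2\rho}},
$$

*and the smallest abandonment rate over all disciplines tends to $\theta\psi(\gamma)-\mu c$.*

The case $N=\rho$ shows that the order $\rho^{-1/2}$ cannot be improved. The theorems are proved in Sections 4 and 5.

## 3. Implications of Theorems 1 and 2

Once the order of service is free, each limit in [6, Proposition 1] is replaced by an interval. The proofs for this section are in Appendix B.

**Proposition 1.** *Every value in $[P_{\rm LDF},P_{\rm EDF}]$ is the delay probability of some discipline. This interval converges to*

$$
\begin{cases}
\{1\},&\rho-N\gg\rho^{2/3},\\
\big[\,y/(y+\kappa(y)),\,1\big],&(\rho-N)/w\to y\in(0,\infty),\\
[0,1],&0\le\rho-N\ll\rho^{2/3}\ \text{ or }\ |N-\rho|\ll\sqrt\rho,\\
\big[\,0,\,(1-\xi(z))^{-1}\big],&(\rho-N)/\sqrt\rho\to z\in(-\infty,0),\\
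\{0\},&N-\rho\gg\sqrt\rho.
\end{cases}
$$

The contrast with [6] is greatest when $\sqrt\rho\ll\rho-N\ll\rho^{2/3}$ in an understaffed system. First-come-first-served then delays almost every customer, whereas LDF delays almost none. Part (b) below shows that this gain has no first-order cost in abandonment. Part (d) shows that it needs only one bit of information per customer.

**Proposition 2.**

*(a) Fix a target $q\in(0,1)$. The smallest $N$ for which some discipline has delay probability at most $q$ is $\rho-(y_q+o(1))w$, where $y_q$ is the unique positive solution of $y/(y+\kappa(y))=q$.*

*(b) If $\rho-N\gg\sqrt\rho$, the abandonment rate is $(1+o(1))\mu(\rho-N)$, uniformly over disciplines.*

*(c) If $(\rho-N)/\sqrt\rho\to z\in\mathbb R$, the smallest mean queue length is asymptotic to a positive constant times $\rho^{1/6}$.*

*(d) Flag each customer whose patience is at most $(\theta^2\lambda)^{-1/3}$. Serve unflagged customers first, and use last-come-first-served within each class. If $|\rho-N|\ll\rho^{2/3}$, the delay probability tends to $0$.*

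Under first-come-first-served, the staffing correction in (a) is $O(\sqrt\rho)$ and the queue length in (c) has order $\sqrt\rho$ [5].

The exponent $2/3$ reflects the positive density of patience at zero. Other distributions produce every exponent strictly between $1/2$ and $1$.

**Proposition 3.** *Let patience have a fixed distribution function $G$ with finite mean and $G(t)\sim(\theta t)^\alpha$ as $t\downarrow0$, where $\alpha>0$. Then Lemma 1 holds, and so do the three limits in the first display of Theorem 1, with $w$ and $\kappa$ replaced by*

$$
w_\alpha=\Big(\frac\theta\mu\Big)^{\frac{\alpha}{2\alpha+1}}\rho^{\frac{\alpha+1}{2\alpha+1}},\qquad
\kappa_\alpha(y)=\lim_{x\downarrow0}\frac1x\Pr\Big(\sup_{s\ge0}\Big[\sqrt2W(s)+ys-\frac{s^{\alpha+1}}{\alpha+1}\Big]\le x\Big).
$$

## 4. Proof of Theorem 1

We use three further lemmas, which are proved with Lemma 1 after the main argument. Lemmas 1–3 hold for any patience distribution $G$ with $G(0)=0$ and finite mean.

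A *priority rule* always selects the highest-ranked waiting customer. The ranking of two customers must depend only on their own arrival times and deadlines, and be invariant under time shifts. LDF, EDF and the rule in Proposition 2(d) are examples.

To a priority rule we associate a *saturated system*, in which every arrival joins the queue and abandons at their deadline if still there. *Slots* occur as an independent Poisson process of rate $\nu$. A slot removes the highest-ranked waiting customer, and is *wasted* if nobody is waiting.

Call the interval from a customer's arrival to their deadline a *window*. The windows form an $M/G/\infty$ system, so on the whole real line there are arbitrarily early times covered by no window. Starting the queue empty at those times defines a stationary version of the saturated system. Let $Q$ be its queue length at time $0$, and let $p=\Pr(Q=0)>0$.

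**Lemma 2.** *Under a priority rule, the original system has delay probability*

$$
P=\big(1+p\,R(N,\rho)\big)^{-1},
$$

*abandonment rate $P\,(\lambda-\nu+\nu p)$, and mean queue length $P\,\mathbb E[Q]$.*

For a nondecreasing $g:[0,\infty)\to[0,1]$, let $Z_g$ be a Poisson process of intensity $\lambda(1-g(t))$ minus an independent Poisson process of rate $\nu$. Put $Z_g^*=\sup_{t\ge0}Z_g(t)$.

**Lemma 3.** *Under LDF, $Q$ has the distribution of $Z_G^*$.*

**Lemma 4.** *Let $\varepsilon\downarrow0$, with $\lambda,\nu,g$ depending on $\varepsilon$. Suppose that*

$$
\frac{1-\nu/\lambda}{\varepsilon}\to y\in\mathbb R,\qquad \frac1\varepsilon\,g\Big(\frac{s}{\lambda\varepsilon^2}\Big)\to h(s)<\infty\quad\text{for every }s\ge0,
$$

*and that $\sup h>y$. Then*

$$
\varepsilon Z_g^*\Rightarrow M:=\sup_{s\ge0}\Big[\sqrt2W(s)+ys-\int_0^sh(u)\,du\Big].
$$

*Moreover, the following two limits exist and agree:*

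$$
\lim_{\varepsilon\downarrow0}\frac{\Pr(Z_g^*=0)}{\varepsilon}=\lim_{x\downarrow0}\frac{\Pr(M\le x)}{x}\in(0,\infty).
$$

We also need some facts about $R=R(N,\rho)$. It is increasing in $N$, because $R=\sum_{j=1}^N\prod_{i=0}^{j-1}\frac{N-i}{\rho}$. Furthermore,

$$
R\sim\frac{N}{\rho-N}\quad\text{if }\rho-N\gg\sqrt\rho,\qquad\quad 
R\sim\sqrt\rho\,\frac{\Phi^c(z)}{\phi(z)}\quad\text{if }\frac{\rho-N}{\sqrt\rho}\to z\in\mathbb R. \tag{3}
$$

The first relation follows from (2), since (1) gives $R=\frac{N}{\rho-N}(1-C^{-1})$. For the second, write $R=\Pr(X<N)/\Pr(X=N)$ with $X$ Poisson of mean $\rho$, and apply the central limit theorem and Stirling's formula.

Turning to the theorem, take $G(t)=1-e^{-\theta t}$ and $\varepsilon=(\theta/\lambda)^{1/3}$. Then $w=\varepsilon\rho$ and

$$
\frac{1-\nu/\lambda}{\varepsilon}=\frac{\rho-N}{w},\qquad \frac1\varepsilon G\Big(\frac s{\lambda\varepsilon^2}\Big)=\frac{1-e^{-\varepsilon s}}{\varepsilon}\to s .
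$$

For finite $y$, Lemmas 3 and 4 and Appendix A therefore give

$$
p_{\rm LDF}\sim\kappa(y)\,\varepsilon. \tag{4}
$$

By Lemma 3, $p_{\rm LDF}$ is nondecreasing in $N$. By Lemma 2, $P_{\rm LDF}$ is then decreasing in $N$.

- **When $0<y<\infty$:** Here $\varepsilon R\to1/y$ by (3). Hence $p_{\rm LDF}R\to\kappa(y)/y$, and Lemma 2 gives the stated limit.

- **When $y=\infty$:** For any $y'>0$, eventually $N\le\lfloor\rho-y'w\rfloor$. Monotonicity and the first case give $\liminf P_{\rm LDF}\ge y'/(y'+\kappa(0))$. Let $y'\to\infty$.

- **When $y\le0$:** For any $y'\in(0,1)$, eventually $N\ge\lfloor\rho-y'w\rfloor$. Hence $\limsup P_{\rm LDF}\le y'/(y'+\kappa(1))$. Let $y'\downarrow0$.

- **When $(\rho-N)/\sqrt\rho\to z\in\mathbb R$:** Now $y=0$, so (3) and (4) give
$$
p_{\rm LDF}R\sim\kappa(0)\Big(\frac\theta\mu\Big)^{1/3}\rho^{1/6}\,\frac{\Phi^c(z)}{\phi(z)}\to\infty .
$$
By Lemma 2, $P_{\rm LDF}$ is asymptotic to the reciprocal. ∎

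### 4.1. Proof of Lemma 1

Run two systems with the same arrivals, the same deadlines, and the same $N$ independent Poisson clocks of rate $\mu$. A ring of clock $j$ ends the $j$th oldest service in progress, if there is one. Because service times are exponential and unknown to the discipline, each system has the correct law.

At time $t$, let $B_i$ be the number of busy servers in system $i$. Let $Q_i(x)$ be its number of waiting customers with deadline after $x$, so that $Q_i(t)$ is its queue length. We claim that

$$
B_1\le B_2,\qquad Q_1(x)\le Q_2(x)\quad\text{for all }x\ge t \tag{5}
$$

holds at all times if system 1 uses LDF or system 2 uses EDF. It holds initially, and each kind of event preserves it.

- *An abandonment* at time $t$ changes none of the quantities in (5).
- *An arrival* joins both queues if $B_1=N$. Otherwise queue 1 stays empty, and both busy counts undergo the nondecreasing map $b\mapsto\min\{b+1,N\}$.
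- *A ring of clock $j$ with queue 1 empty* leaves that queue empty. The count $B_1$ undergoes the nondecreasing map $b\mapsto b-\mathbf 1\{b\ge j\}$. The count $B_2$ undergoes the same map or stays at $N$.
- *A ring with queue 1 nonempty* finds both queues nonempty, so both busy counts stay at $N$. Any selection leaves $Q_i(x)$ between $(Q_i(x)-1)^+$ and $\min\{Q_i(x),Q_i(t)-1\}$. LDF attains the lower value for every $x$, and EDF the upper value. Both values are monotone in $Q_i(\cdot)$.

Thus queue lengths are ordered, every customer delayed in system 1 is delayed in system 2, and every ring that completes a service in system 1 does so in system 2. Abandonments equal arrivals minus completions minus the number present. The number present is at most $N$ plus the number of open windows, which is $o(t)$ almost surely. This orders the abandonment rates. ∎

### 4.2. Proof of Lemma 2

The original system alternates between periods with an idle server and periods with all servers busy. A period of the first kind is the passage of a birth–death chain from $N-1$ to $N$. Its mean is

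$$
\frac{\sum_{i=0}^{N-1}\rho^i/i!}{\lambda\,\rho^{N-1}/(N-1)!}=\frac R\nu .
$$

A period of the second kind starts with an empty queue and ends at the first completion that finds the queue empty. It is therefore a copy of the saturated system between consecutive wasted slots. Since Poisson slots see time averages, wasted slots form a renewal process of rate $\nu p$. The mean length of the period is thus $1/(\nu p)$.

By the renewal–reward theorem, all servers are busy for a fraction $(1+pR)^{-1}$ of the time. Poisson arrivals see the same fraction. The saturated system has mean queue length $\mathbb E[Q]$ and, by flow balance, abandonment rate $\lambda-\nu(1-p)$. Multiplying these by $P$ gives the remaining claims. ∎

### 4.3. Proof of Lemma 3

Call a customer *live* if their deadline is after time $0$. Only live customers can be present at time $0$, and none of them abandons before then. Under LDF they also outrank every other customer.

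Up to time $0$, the number of live customers waiting therefore rises by one at each live arrival and falls by one at each slot, unless it is already zero. Only finitely many live customers arrive before time $0$, because $G$ has finite mean. Lindley's formula gives

$$
Q=\sup_{t\ge0}\big(\#\{\text{live arrivals in }[-t,0]\}-\#\{\text{slots in }[-t,0]\}\big).
$$

Live arrivals form a Poisson process with intensity $\lambda(1-G(t))$ at time $-t$, independent of the slots. ∎

### 4.4. Proof of Lemma 4

Write $Z=Z_g$, and let $y_\varepsilon$ and $h_\varepsilon(s)$ be the quantities converging to $y$ and $h(s)$.

*Convergence of the maximum.* Decompose

$$
\varepsilon Z\big(s/(\lambda\varepsilon^2)\big)=m_\varepsilon(s)+Y_\varepsilon(s),\qquad m_\varepsilon(s)=y_\varepsilon s-\int_0^sh_\varepsilon(u)\,du .
$$

Since $h_\varepsilon$ is nondecreasing, dominated convergence gives $m_\varepsilon(s)\to ys-\int_0^sh$ locally uniformly. The martingale $Y_\varepsilon$ has jumps $\pm\varepsilon$, each at rate $(1+o(1))\varepsilon^{-2}$ on compact time intervals. The functional central limit theorem for Poisson processes gives $Y_\varepsilon\Rightarrow\sqrt2W$.

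Because $\sup h>y$, there are $a,s_1>0$ such that $m_\varepsilon(s)\le-as$ for all $s\ge s_1$ and all small $\varepsilon$. Also $\operatorname{Var}Y_\varepsilon(s)\le3s$ for small $\varepsilon$. For $r\ge s_1$, Doob's inequality on the intervals $[2^kr,2^{k+1}r]$ yields

$$
\Pr\Big(\sup_{s\ge r}\,[m_\varepsilon(s)+Y_\varepsilon(s)]\ge0\Big)\le\sum_{k\ge0}\frac{3\cdot2^{k+1}r}{(a2^kr)^2}=\frac{12}{a^2r}.
$$

The limit process satisfies the same bound. Hence $M$ is finite and $\varepsilon Z^*\Rightarrow M$.

*The atom at zero.* Put $p_0=\Pr(Z^*=0)$. The upward rate of $Z$ is nonincreasing in time. So after any finite stopping time, and given the past, the maximal further rise of $Z$ is stochastically at most $Z^*$. Applying this at the successive hitting times of $1,2,\dots$ gives

$$
\Pr(Z^*\ge k)\le(1-p_0)^k\le e^{-kp_0}. \tag{6}
$$

By thinning, $Z$ lies below a walk with constant upward rate $\lambda$ and downward rate $\nu$. By the gambler's ruin formula, $Z$ therefore reaches $-k$ before $1$ with probability at least $1/\sum_{i=0}^k(\lambda/\nu)^i$. If it afterwards rises by at most $k$, then $Z^*=0$. Hence

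$$
p_0\ge\frac{\Pr(Z^*\le k)}{\sum_{i=0}^k(\lambda/\nu)^i}. \tag{7}
$$

Let $F$ be the distribution function of $M$, and take $k=\lceil x/\varepsilon\rceil$ for a continuity point $x>0$. Then (6) and (7) give

$$
\frac{F(x)}{\int_0^xe^{yu}\,du}\le\liminf\frac{p_0}\varepsilon\le\limsup\frac{p_0}\varepsilon\le\frac{-\log(1-F(x))}{x}. \tag{8}
$$

By right-continuity, (8) holds for every $x>0$. We have $F(x)>0$ for large $x$. We also have $F(x)<1$ for every $x$, since $M$ dominates a non-degenerate normal variable. Thus the two middle terms of (8) are positive and finite, and the left inequality gives $F(x)=O(x)$ as $x\downarrow0$. Letting $x\downarrow0$ in (8),

$$
\limsup_{x\downarrow0}\frac{F(x)}x\le\liminf\frac{p_0}\varepsilon\le\limsup\frac{p_0}\varepsilon\le\liminf_{x\downarrow0}\frac{F(x)}x .
$$

All four quantities are therefore equal. ∎

## 5. Proof of Theorem 2

In this section patience is exponential and the discipline is EDF. The saturated system makes sense for any real slot rate $\nu>0$. Write $a=\lambda-\nu+\nu p$ for its abandonment rate.

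**Lemma 5.** *For fixed $\lambda$, $p$ is nondecreasing in $\nu$ and $a$ is nonincreasing in $\nu$. If $\lambda\to\infty$ and $\nu-\lambda\to b\in\mathbb R$, then $\nu p\to\theta\psi(1+b/\theta)$.*

In particular, $p=O(1/\rho)$ and $a=O(1)$ at $\nu=\lambda$. The theorem now follows from Lemma 2.

- **When $N\le\rho$:** Here $C\ge1$. Monotonicity and (3) give $p=O(1/\rho)$ and $R=O(\sqrt\rho)$, uniformly in $N$. Thus $1-P_{\rm EDF}\le pR=O(\rho^{-1/2})$.

- **When $N>\rho$:** Here $C<1$, and $a=O(1)$ uniformly in $N$. Since $p=1-\rho/N+a/\nu$, we have $P_{\rm EDF}^{-1}-C^{-1}=aR/\nu$. Therefore
$$
0\le C-P_{\rm EDF}\le\frac a\lambda\,CR\le\frac a\lambda\min\Big\{R,\frac N{N-\rho}\Big\}.
$$
The minimum is $O(\sqrt\rho)$: use its first term if $N\le\rho+\sqrt\rho$, and its second otherwise.

- **When $N-\rho\to c$:** Lemma 5 with $b=\mu c$ gives $p\sim\theta\psi(\gamma)/\lambda$, and (3) gives $R\sim\sqrt{\pi\rho/2}$. Hence $1-P_{\rm EDF}\sim pR$ has the stated form. The abandonment rate $P_{\rm EDF}\,a$ tends to $\theta\psi(\gamma)-\mu c$, and it is minimal by Lemma 1. ∎

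### 5.1. Proof of Lemma 5

Adding slots makes the set of waiting customers a subset of what it was. Indeed, an extra slot preserves this inclusion. At a common slot, the customer removed from the larger set is either absent from the smaller set or is removed from it too. Both monotonicity claims follow.

For the limit we use a stationary test-function argument, in the spirit of [3]. The two barriers are those suggested by [11]. The additional feature is that customers whose windows contain no slot change the drift between the barriers.

Put $n=\lambda/\theta$ and $\gamma=1+b/\theta$. View the stationary system from a typical slot. The slot times are then $\dots<T_{-1}<T_0=0<T_1<\dots$, with independent exponential gaps of rate $\nu$, independent of the customers. Define:

- $Q_0$ and $Q_1$, the queue lengths just after $T_0$ and $T_1$, which have the same law;
- $A$, the number of arrivals in $(T_0,T_1)$ whose deadlines are after $T_1$;
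- $L$, the number of customers waiting just after $T_0$ whose deadlines are before $T_1$;
- $U$, the indicator that slot $T_1$ is wasted, so that $\mathbb E[U]=p$.

Then

$$
Q_1=Q_0+A-1-L+U. \tag{9}
$$

The variable $Q_0$ is at most the number of windows containing $0$, which is Poisson with mean $n$. The variables $A$ and $L$ are at most the numbers of arrivals and of deadlines in $(T_0,T_1)$. Each of these counts is geometric with mean $\lambda/\nu$, so all moments of $A$ and $L$ stay bounded.

The variable $A$ is independent of $Q_0$. Given $T_1$, it is Poisson with mean $n(1-e^{-\theta T_1})$. Hence

$$
\mathbb E[A]=\frac\lambda{\nu+\theta},\qquad \mathbb E[A(A-1)]=\frac{2\lambda^2}{(\nu+\theta)(\nu+2\theta)},
$$

so $n\,\mathbb E[1-A]\to\gamma$ and $\mathbb E[(A-1)^2]\to2$. With $u=n\,\mathbb E[U]$ and $\ell=n\,\mathbb E[L]$, taking expectations in (9) gives

$$
u-\ell\to\gamma. \tag{10}
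$$

The next lemma, proved in Section 5.2, locates the losses counted by $L$.

**Lemma 6.** *For every $\delta\in(0,1)$, $\;n\,\mathbb E\big[L;\,|Q_0/n-1|>\delta\big]\to0$.*

Choose a smooth, compactly supported $f$ with $f'(x)=e^{\gamma x}$ on $[-1,3]$, and put $Y=Q_0+A-1$. We split the identity $n^2\,\mathbb E[f(Q_1/n)-f(Q_0/n)]=0$ into three terms.

First, Taylor's theorem and independence give

$$
n^2\,\mathbb E[f(Y/n)-f(Q_0/n)]=\mathbb E\big[(f''-\gamma f')(Q_0/n)\big]+o(1)=o(1),
$$

because $\Pr(Q_0>3n)\to0$.

Second, by the mean value theorem,

$$
n^2\,\mathbb E[f((Y-L)/n)-f(Y/n)]=-n\,\mathbb E[Lf'(\chi)],\qquad |\chi-Q_0/n|\le\frac{A+L+1}{n}.
$$

The moment bounds give $n\,\mathbb E[L;A+L+1>\delta n]\to0$. With Lemma 6, this shows that $n\,\mathbb E[L;|\chi-1|>2\delta]\to0$ for every $\delta$. The second term therefore equals $-(e^\gamma+o(1))\ell+o(1)$.

Third, $Q_1=Y-L$ unless $U=1$, in which case $Q_1=0$ and $Y-L=-1$. So

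$$
n^2\,\mathbb E[f(Q_1/n)-f((Y-L)/n)]=(1+o(1))u .
$$

Adding the three terms and using (10), we obtain $(e^\gamma-1+o(1))\ell=\gamma+o(1)$. If $\gamma\ne0$, then $\ell\to\gamma/(e^\gamma-1)$ and $u\to\psi(\gamma)$. The case $\gamma=0$ follows because $u=np$ is monotone in $\nu$ and $\psi$ is continuous. Finally, $\nu p=(\nu/\lambda)\theta u$. ∎

### 5.2. Proof of Lemma 6

Call an event *negligible* if its probability decays exponentially in $n$. By the Cauchy–Schwarz inequality, such an event contributes $o(1/n)$ to $\mathbb E[L]$. We repeatedly use Chernoff bounds for Poisson and gamma variables. In particular, $\{Q_0>(1+\delta)n\}$ is negligible, so it remains to treat $Q_0<(1-\delta)n$.

On $\{L\ge1\}$, let $T_{1-J}$ be the last slot at or before time $0$ that was wasted or served a customer with deadline after $T_1$. It exists because wasted slots recur. Also $J\ge2$: slot $T_0$ left behind a customer with deadline before $T_1$, so EDF used it on an earlier deadline.

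Just after $T_{1-J}$, no waiting customer has a deadline before $T_1$. Hence the $J-1$ customers served at $T_{2-J},\dots,T_0$ and the $L$ lost customers all have windows inside $(T_{1-J},T_1)$. Writing $V_j$ for the number of windows inside $(T_{1-j},T_1)$, we get

$$
1\le L\le V_J-J+1. \tag{11}
$$

Let $S_j=T_1-T_{1-j}$, a sum of $j$ gaps. Given the slots, $V_j$ is Poisson with mean

$$
\Lambda_j=\lambda\int_0^{S_j}(1-e^{-\theta t})\,dt\le\min\Big\{\lambda S_j(1-e^{-\theta S_j}),\ \frac{(\lambda S_j)^2}{2n}\Big\}. \tag{12}
$$

Fix $r\ge1$ with $e^{-r}<\delta$, and put $j_0=\lceil rn\rceil$.

- **When $J>j_0$:** Every customer who arrives in $(T_{1-j_0},0)$ with deadline after $T_1$ is still waiting just after time $0$. Given the slots, their number is Poisson with mean $ne^{-\theta T_1}(1-e^{\theta T_{1-j_0}})$. Outside a negligible event, $\theta T_1$ and $-\theta T_{1-j_0}$ are within any prescribed distance of $0$ and $r$. Since $1-e^{-r}>1-\delta$, the event $\{L\ge1,\ J>j_0,\ Q_0<(1-\delta)n\}$ is negligible.

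- **When $n/26<J\le j_0$:** Put $\eta=e^{-3r}/2$. Outside a negligible event, $\lambda S_j\le(1+\eta)j$ for every $j$ in this range. For large $n$ this implies $\theta S_j\le3r$, so (12) gives
$$
\Lambda_j\le(1+\eta)(1-2\eta)j\le(1-\eta)j .
$$
By a union bound, the event that $V_j\ge j$ for some such $j$ is negligible. By (11), so is this case.

- **When $2\le J\le n/26$:** We have $(V_j-j+1)^+\le\binom{V_j}{j}$. By (12), for large $n$,
$$
\mathbb E\binom{V_j}j=\frac{\mathbb E[\Lambda_j^j]}{j!}\le\frac{(\lambda/\nu)^{2j}\,(3j-1)!}{(2n)^j\,(j-1)!\,j!}\le\Big(\frac{9e(\lambda/\nu)^2j}{2n}\Big)^j\le\Big(\frac{13j}n\Big)^j .
$$
By (11), the contribution of this case to $\mathbb E[L]$ is at most $\sum_{j\ge2}(13j/n)^2\,2^{2-j}=O(n^{-2})$. ∎

## Appendix A. Properties of Brownian Motion with Parabolic Drift

We use a theorem of Groeneboom [7], in the form given in [8, Theorem 3.1(i)–(ii)]. For every $t\in\mathbb R$, the variable $\sup_{u\ge0}[W(u)-2tu-u^2]$ has a density on $(0,\infty)$ whose limit at $0$ is

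$$
k(t)=\frac{e^{2t^3/3}}{4^{1/3}\pi}\int_{-\infty}^\infty\frac{e^{-itv}}{\mathrm{Ai}(i2^{-1/3}v)}\,dv .
$$

The substitution $s=2u$ and Brownian scaling give

$$
M_y:=\sup_{s\ge0}\Big[\sqrt2W(s)+ys-\frac{s^2}2\Big]\overset{d}{=}2\sup_{u\ge0}\big[W(u)+yu-u^2\big].
$$

Therefore

$$
\lim_{x\downarrow0}\frac{\Pr(M_y\le x)}{x}=\tfrac12k(-y/2)=\kappa(y).
$$

It follows that $\kappa$ is nonincreasing, and it is positive by Lemma 4. It is continuous because $1/\mathrm{Ai}$ is integrable on the imaginary axis.

By [8, Corollary 3.2], $2\kappa(0)^2$ is the value of Chernoff's density at zero, which is about $0.758$ [9]. This gives $\kappa(0)\approx0.616$. No proof uses the numerical value.

## Appendix B. Proofs from Section 3

### B.1. Proof of Proposition 1

At the start of each period with all servers busy, toss a biased coin to choose LDF or EDF for that period. As the bias varies, the mean length of the period takes every value between its two extremes. By the renewal argument of Section 4.2, so does the delay probability. The limits of the endpoints follow from Theorems 1 and 2 and from (2). ∎

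### B.2. Proof of Proposition 2

Throughout, $\varepsilon=(\theta/\lambda)^{1/3}$.

(a) By Appendix A, $y/(y+\kappa(y))$ increases continuously and strictly from $0$ to $1$ on $(0,\infty)$. So $y_q$ exists and is unique. For $0<y<y_q$, Theorem 1 shows that $N=\lceil\rho-yw\rceil$ is eventually feasible. By Lemma 1 and Theorem 1, no subsequence of feasible staffing levels can have $(\rho-N)/w$ tending to a limit in $(y_q,\infty]$.

(b) By Lemma 2, the abandonment rate of a priority rule equals

$$
P\,\mu(\rho-N)+(1-P)\,\nu/R .
$$

By (3), $\nu/R\sim\mu(\rho-N)$. This proves the claim for LDF and EDF, and Lemma 1 extends it to all disciplines.

(c) By Lemmas 1–3, the smallest mean queue length is $P_{\rm LDF}\,\mathbb E[Z_G^*]$. By (4) and (6), $\varepsilon Z_G^*$ is uniformly integrable. Lemma 4 then gives $\varepsilon\,\mathbb E[Z_G^*]\to\mathbb E[M_0]\in(0,\infty)$. The claim follows from the last statement of Theorem 1.

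(d) The flagging threshold is $t_0=\varepsilon/\theta=1/(\lambda\varepsilon^2)$. In the saturated system, let $\mathcal H$ consist of all unflagged customers together with the flagged customers who arrive after $-t_0$. Everyone waiting at time $0$ belongs to $\mathcal H$, and members of $\mathcal H$ outrank all other customers.

Since the last time at which no member of $\mathcal H$ was waiting, every slot has served one of them. Hence $Q$ is at most the number of arrivals from $\mathcal H$ since that time minus the number of slots. So $Q$ is stochastically at most $Z_g^*$, where $g(t)=(1-e^{-\varepsilon})\mathbf 1\{t\ge t_0\}$. Lemma 4 with $y=0$ and $h(s)=\mathbf 1\{s\ge1\}$ gives $\liminf p/\varepsilon>0$.

Monotonicity of $R$ and (3) give $\liminf\varepsilon R\ge1/y'$ for every $y'>0$. Thus $pR\to\infty$, and Lemma 2 completes the proof. ∎

### B.3. Proof of Proposition 3

Lemmas 1–3 were proved for general $G$. Take $\varepsilon=(\theta/\lambda)^{\alpha/(2\alpha+1)}$. Then $w_\alpha=\varepsilon\rho\gg\sqrt\rho$ and $\varepsilon^{-1}G(s/(\lambda\varepsilon^2))\to s^\alpha$.

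For finite $y$, Lemma 4 shows that $\kappa_\alpha(y)$ exists in $(0,\infty)$ and that $p_{\rm LDF}\sim\kappa_\alpha(y)\varepsilon$. The function $\kappa_\alpha$ is nonincreasing by its definition. The first three cases in the proof of Theorem 1 now apply unchanged. ∎
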